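\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title[Maximal correlation and the $r$th largest]
{Maximal Correlation Between Processes of $r$th Largest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bM^{(r)}$ be the path traced by the $r$th largest member of a growing
iid sample from a continuous distribution. These paths form a Markov chain in
$r$, and we ask how fast the chain forgets. We show that as $s\to\infty$,
uniformly in $r<s$, the maximal correlation between $\bM^{(r)}$ and
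$\bM^{(s)}$ is asymptotic to
$\sqrt{r/s}\,\bigl(L/2+\sqrt{1+L^2/4}\bigr)$, where $L=\log(s/r)$, and we
give explicit bounds for all $r<s$. The classical value $\sqrt{r/s}$, which
governs single order statistics and also the ranges of the two paths, is thus
exceeded by an unbounded factor. The same results hold in continuous time for
$r$th-order extremal processes with an atomless intensity measure. One
consequence is a strong law for logarithmic averages over $r$ of arbitrary
uniformly bounded functionals of the paths.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $M_n^{(r)}$ be the $r$th largest of iid random variables $X_1,\dots,X_n$
with a continuous cdf $F$. Buchmann, Maller and Resnick \cite{BMR} took the
whole path $\bM^{(r)}=(M^{(r)}_n,\,n\ge r)$ as a single random element. They
showed that $\bM^{(1)},\bM^{(2)},\dots$ is a Markov chain, and they found weak
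limits for its marginal laws. Our question is how much this chain remembers at
rank $s$ of its state at an earlier rank $r$.

In total variation it never forgets. Every value taken by $\bM^{(r)}$ is also
taken by $\bM^{(s)}$, so the joint law of the two paths is singular with
respect to the product of their laws. Yet the tail $\sigma$-field of the chain
is trivial by the Hewitt--Savage law, since $\bM^{(s)}$ is symmetric in
$X_1,\dots,X_s$. A suitable measure of memory is the maximal correlation
\[
\rho(\xi,\eta)=\sup_{f,g}\operatorname{Corr}\bigl(f(\xi),g(\eta)\bigr),
\]
the supremum being over real functions for which both variances are positive
and finite.

Two known results suggest the answer $\sqrt{r/s}$. At a single sample size,
Sz\'ekely and M\'ori \cite{SM} found that
\[
\rho\bigl(M_n^{(r)},M_n^{(s)}\bigr)=\sqrt{\frac{r(n+1-s)}{s(n+1-r)}}
\ \uparrow\ \sqrt{\frac rs}\qquad(n\to\infty).
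\]
By Ignatov's theorem \cite{Ig}, the range of $\bM^{(s)}$ is a superposition of
$s$ iid Poisson processes, the first $r$ of which make up the range of
$\bM^{(r)}$. The argument of Dembo, Kagan and Shepp \cite{DKS} for partial sums
therefore gives exactly $\sqrt{r/s}$ for the two ranges.

The paths are more strongly dependent than this. Put
\begin{equation}\label{e:kappa}
\kappa(x)=\frac x2+\sqrt{1+\frac{x^2}4},\qquad
H=H_{r,s}=\sum_{j=r+1}^s\frac1j .
\end{equation}
Our main result, Theorem \ref{thm:main}, says that as $s\to\infty$, uniformly
in $1\le r<s$,
\begin{equation}\label{e:main}
\rho\bigl(\bM^{(r)},\bM^{(s)}\bigr)\sim
\sqrt{\frac rs}\;\kappa\Bigl(\log\frac sr\Bigr).
\end{equation}
For $s=2r$, $10r$ and $100r$ the right side is about $0.993$, $0.846$ and
$0.481$, where $\sqrt{r/s}$ gives $0.707$, $0.316$ and $0.1$. For large $s/r$
it behaves like $\sqrt{r/s}\,\log(s/r)$.

Section \ref{sec:rank} splits an arbitrary functional of the sample into
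orthogonal pieces indexed by rank. This gives an upper bound for all $r<s$
which is asymptotically sharp when $s/r\to\infty$. Section \ref{sec:asymp}
compares the pieces with each other and obtains the sharp upper bound when
$s/r$ has a finite limit. Section \ref{sec:cont} treats the continuous time
extremal processes $\bY^{(r)}$ of \cite{BMR}. Two counting statistics give the
matching lower bound there, and this settles both models at once. Some open
questions are collected in Section \ref{sec:last}.

Among earlier work, the formula of \cite{SM} extends Terrell \cite{Te}, and
\cite{PX} treats it together with Nevzorov's analogue for records. These
results concern pairs of real variables and rest on polynomial regression.
Chang and Chen \cite{CC} compute maximal correlations between whole paths for
the two components of a random walk or L\'evy process; our pairs of paths do
not have independent increments. The exploration of the sample level by level
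in Section \ref{sec:rank} is in the spirit of the proofs of Ignatov's theorem
in \cite{ETV,Gn}, and for one observation the isometry we use is the hazard
rate transform of Efron and Johnstone \cite{EJ}. For the geometry behind
Section \ref{sec:cont} see Gnedin \cite{Gn}.

\section{Decomposition by Rank in Discrete Time}\label{sec:rank}

\subsection{Lifetimes and ranks}
For $r<s$ we shall bound the mixing coefficient
\[
\rho_M(r,s)=\rho\bigl((\bM^{(k)})_{k\le r},\,(\bM^{(k)})_{k\ge s}\bigr).
\]
For any cdf $F$, the quantile transform expresses the order statistics as
functions of those of a standard exponential sample, and it can be inverted
when $F$ is continuous. So $\rho_M(r,s)$ is the same for all continuous $F$,
and is no larger for other $F$. From now on the $X_i$ are standard exponential.

By martingale convergence it suffices to obtain bounds for functionals of the
paths up to a finite time $n\ge s$, provided the bounds do not depend on $n$.
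Fix $n$, put $M_i^{(k)}=0$ for $i<k$, and let
\[
\cF_r=\sigma(M_i^{(k)}:k\le r,\ i\le n),\qquad
\cG_s=\sigma(M_i^{(k)}:k\ge s,\ i\le n).
\]
We write $L_0^2$ for the centered square integrable functions of
$X_1,\dots,X_n$, with norm $\|\cdot\|$, and $L_0^2(\cF_r)$, $L_0^2(\cG_s)$ for
the corresponding subspaces. An observation that fails to enter the top $r$ on
arrival never enters it. Hence, for $f\in L_0^2(\cF_r)$ and with the other
observations held fixed,
\begin{equation}\label{e:flat}
f\text{ is constant as }X_i\text{ varies in }[0,M_{i-1}^{(r)}].
\end{equation}

Regard $X_i$ as the lifetime of individual $i$, who is alive at level $v>0$ if
$X_i\ge v$. Let $(\cV_v)$ be the filtration generated by the $n$ death
processes, and define
\[
m_i(v)=\one\{X_i\le v\}-X_i\wedge v,\qquad
R_i(v)=1+\#\{l<i:X_l\ge v\}.
\]
The $m_i$ are orthogonal martingales. We call $R_i(v)$ the rank of $i$ at
level $v$. It is predictable and does not involve $X_i$. The living
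individuals have the distinct ranks $1,2,\dots$ in order of index, and
\begin{equation}\label{e:rank}
R_i(v)>k\iff v\le M_{i-1}^{(k)}.
\end{equation}

We use the martingale representation theorem in the following form
\cite[Chapter III]{Br}. Suppose finitely many bounded counting processes $D_j$
have no common jumps, and have intensities $\lambda_j$ in the filtration they
generate. Then every centered square integrable functional of them equals
$\sum_j\int\phi_j\,(dD_j-\lambda_j\,dv)$ for some predictable $\phi_j$, and its
second moment is $\sum_jE\int\phi_j^2\lambda_j\,dv$. In particular each
$f\in L_0^2$ satisfies
\begin{equation}\label{e:rep}
f=\sum_i\int_0^\infty\phi_i\,dm_i,\qquad
\|f\|^2=\sum_iE\int_0^{X_i}\phi_i(v)^2\,dv .
\end{equation}
For a set $J$ of positive integers define
\[
T_Jf=\sum_i\int_0^\infty\phi_i(v)\one\{R_i(v)\in J\}\,dm_i(v),
\qquad e_j(f)=\|T_{\{j\}}f\|^2 .
\]
By \eqref{e:rep}, $T_J$ is an orthogonal projection,
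$\|T_Jf\|^2=\sum_{j\in J}e_j(f)$, and $\sum_je_j(f)=\|f\|^2$.

\subsection{Functionals of the paths of rank at least $s$}
These functionals cannot distinguish between the first $s$ ranks.

\begin{Proposition}\label{prop:high}
If $g\in L_0^2(\cG_s)$, then $e_1(g)=\dots=e_s(g)$. If also $\|g\|=1$, then
for every $f\in L_0^2$,
\begin{equation}\label{e:CS}
(E[fg])^2\le\frac1s\Bigl(\sum_{j\le s}\sqrt{e_j(f)}\Bigr)^2+\sum_{j>s}e_j(f).
\end{equation}
\end{Proposition}

\begin{proof}
List the indices $i$ with $X_i>v$ in increasing order, discard the first
$s-1$ entries, and call the remaining, possibly empty, list $\Theta(v)$. For
$k\ge s$ we have $M_i^{(k)}>v$ exactly when at least $k-s+1$ entries of
$\Theta(v)$ are at most $i$. So $g$ is a functional of $\Theta$.

Let $D_s$ count the deaths at ranks $1,\dots,s$ which occur while the list is
nonempty. For $s<j\le n$ let $D_j$ count the deaths at rank $j$. For each
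$j\ge s$, a jump of $D_j$ deletes entry number $j-s+1$ of the list, and the
list changes in no other way. Since $\Theta(0)$ is deterministic, $\Theta$ is
adapted to the filtration generated by $D_s,\dots,D_n$. The
$(\cV_v)$-intensities of these processes are
\[
\lambda_s(v)=s\one\{|\Theta(v-)|>0\},\qquad
\lambda_j(v)=\one\{|\Theta(v-)|>j-s\}\quad(j>s).
\]
They are predictable for the smaller filtration, so they are also the
intensities there. Thus $g=\sum_{j\ge s}\int b_j\,(dD_j-\lambda_j\,dv)$ with
$b_j$ predictable. For $j\le s$ this gives
\[
e_j(g)=E\int_0^\infty b_s(v)^2\one\{|\Theta(v-)|>0\}\,dv,
\]
which does not depend on $j$. Finally,
\[
|E[fg]|\le\sqrt{s\,e_1(g)}\;\frac1{\sqrt s}\sum_{j\le s}\sqrt{e_j(f)}
+\sum_{j>s}\sqrt{e_j(g)e_j(f)},
\]
and the Cauchy--Schwarz inequality yields \eqref{e:CS}.
\end{proof}

\subsection{Functionals of the paths of rank at most $r$}
These functionals do have components at ranks above $r$, because an individual
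of high rank may survive until its rank has fallen to $r$. The next result
limits the size of those components.

\begin{Proposition}\label{prop:low}
If $f\in L_0^2(\cF_r)$ and $k\ge r$, then
\[
\sum_{j>k}e_j(f)\le\frac rk\,\|f\|^2 .
\]
\end{Proposition}

\begin{proof}
We reveal the sample in a different order, following the path $\bM^{(k)}$. Let
$(\cV^i_v)$ be the filtration generated by the deaths of individuals
$1,\dots,i$, and put $W_i=M_i^{(k)}$. Both $W_{i-1}$ and $W_i$ are stopping
times of $(\cV_v^i)$. Set
\[
\cK_i=\cV^i_{W_i},\qquad
\cK_i'=\cV^i_{W_{i-1}}=\cK_{i-1}\vee\sigma(X_i\wedge W_{i-1}),
\]
where $\cK_0$ is trivial and null sets are ignored. Then
$\cK_{i-1}\subset\cK_i'\subset\cK_i$. With
$d_i=E[f|\cK_i']-E[f|\cK_{i-1}]$ we have
\begin{equation}\label{e:split}
f-\sum_{i=1}^nd_i=\sum_{i=1}^n\bigl(E[f|\cK_i]-E[f|\cK_i']\bigr)
+\bigl(f-E[f|\cK_n]\bigr).
\end{equation}
Apply the representation \eqref{e:rep} for a sample of size $i$ to
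$f_i=E[f|X_1,\dots,X_i]$. By optional stopping, the $i$th summand on the right
of \eqref{e:split} is a sum of predictable integrals over $(W_{i-1},W_i]$
against $m_1,\dots,m_i$. On that interval $R_l(v)\le k$ for all $l\le i$, by
\eqref{e:rank}. Likewise the last term is a sum of integrals over
$(W_n,\infty)$, where all ranks are at most $k$. So $T_{\{k+1,k+2,\dots\}}$
annihilates \eqref{e:split}. As the $d_i$ are orthogonal,
\[
\sum_{j>k}e_j(f)\le\sum_i\|d_i\|^2 .
\]
Put $\Delta_i=f_i-f_{i-1}$. Since $\sum_i\|\Delta_i\|^2=\|f\|^2$, it remains
to prove that $\|d_i\|^2\le(r/k)\|\Delta_i\|^2$.

If $i\le k$, then $W_{i-1}=0$ and $d_i=0$. Let $i>k$ and write
\[
U=M_{i-1}^{(r)},\qquad p=e^{-U},\qquad q=e^{-W_{i-1}},
\]
so that $p\le q<1$. By \eqref{e:flat}, on $\{X_i\le U\}$ the variable
$\Delta_i$ equals some function $\delta$ of $X_1,\dots,X_{i-1}$. It also has
conditional mean zero given these observations. Its conditional mean on
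$\{X_i>U\}$ is therefore $-\delta(1-p)/p$, and
\begin{equation}\label{e:Delta}
E[\Delta_i^2|X_1,\dots,X_{i-1}]\ge\delta^2\,\frac{1-p}p
\ge\delta^2\,\frac{1-q}p .
\end{equation}
Because $X_i$ is independent of the earlier observations,
$d_i=E[\Delta_i|\cK_i']$. Hence $d_i=\bar\delta:=E[\delta|\cK_{i-1}]$ on
$\{X_i\le W_{i-1}\}$. On the complementary event $d_i$ agrees with a
$\cK_{i-1}$-measurable variable, and $E[d_i|\cK_{i-1}]=0$ forces this variable
to be $-\bar\delta(1-q)/q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:d}
E[d_i^2|\cK_{i-1}]=\bar\delta^{\,2}\,\frac{1-q}q
\le E\Bigl[\delta^2\,\frac{1-q}p\Bigm|\cK_{i-1}\Bigr]\,
E\Bigl[\frac pq\Bigm|\cK_{i-1}\Bigr].
\end{equation}
Exactly $k-1$ of the first $i-1$ individuals outlive $W_{i-1}$, and given
$\cK_{i-1}$ their residual lifetimes are iid standard exponential (compare
\cite[Lemma 4]{Gn}). So $p/q$ is conditionally the $r$th smallest of $k-1$
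uniform variables if $k>r$, and equals $1$ if $k=r$. In both cases its
conditional mean is $r/k$. Combining \eqref{e:Delta} and \eqref{e:d} completes
the proof.
\end{proof}

\begin{Corollary}\label{cor:upper}
For all $r<s$,
\[
\rho_M(r,s)\le\sqrt{\frac rs}\,\Bigl(H+1+\frac1{2r}\Bigr).
\]
\end{Corollary}

\begin{proof}
Take $f\in L_0^2(\cF_r)$ with $\|f\|=1$ and put $w_j=(j\vee r)\wedge s$. Then
$\sum_{j\le s}1/w_j=1+H$, so by the Cauchy--Schwarz inequality the right side
of \eqref{e:CS} is at most $s^{-1}(1+H)\sum_jw_je_j(f)$. By Proposition
\ref{prop:low},
\[
\sum_jw_je_j(f)=r+\sum_{k=r}^{s-1}\sum_{j>k}e_j(f)
\le r\Bigl(1+H+\frac1r\Bigr).
\]
Now use $(1+H)(1+H+1/r)\le(1+H+1/(2r))^2$.
\end{proof}

\section{Asymptotic Upper Bound for Comparable Ranks}\label{sec:asymp}

When $s/r$ stays bounded, the constant added to $H$ in Corollary
\ref{cor:upper} matters, and we need to know the shape of the sequence
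$e_j(f)$. We shall show that for large $r$ the sequence $j^2e_j(f)$, $j>r$, is
nonincreasing in a weak limiting sense.

\subsection{Delaying an integrand}
As the level rises by $h$, a large rank $j$ falls to about $je^{-h}$. As long
as the rank stays above $r$, a functional in $L_0^2(\cF_r)$ does not notice
whether a death comes earlier or later. This leads to the following comparison.

\begin{Proposition}\label{prop:delay}
Let $h>0$, let $J$ be a finite nonempty set of positive integers, and let
$K\subset\{r+1,r+2,\dots\}$. Put
\[
\theta=\max_{j\in J}P\bigl[1+\operatorname{Bin}(j-1,e^{-h})\notin K\bigr].
\]
Then every $f\in L_0^2(\cF_r)$ with $\|f\|=1$ satisfies
\begin{equation}\label{e:delay}
\|T_Jf\|\le e^{-h/2}\|T_Kf\|+2\sqrt\theta\,\bigl(1+2\sqrt{h|J|}\bigr).
\end{equation}
\end{Proposition}

\begin{proof}
The predictable integrand $\phi_i(v)$ in \eqref{e:rep} can be taken to be a
Borel function of $v$ and $(X_l\wedge v)_{l\le n}$. It is used only for
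$v\le X_i$, so we may replace its argument $X_i\wedge v$ by $v$. Then
$\gamma_i(v)=\phi_i(v)\one\{R_i(v)\in J\}$ is predictable and does not involve
$X_i$, and
\[
\|T_Jf\|^2=\sum_i\int_0^\infty E[\gamma_i(v)^2]\,e^{-v}\,dv .
\]
More generally, suppose that $u_i$ does not involve $X_i$ and that
$\int E[u_i^2]e^{-v}dv<\infty$. Whether or not $u_i$ is predictable,
\[
\int u_i\,dm_i=u_i(X_i)-\int_0^{X_i}u_i(v)\,dv
\]
is defined pathwise. Given the other lifetimes, it has mean zero and variance
$\int u_i^2e^{-v}dv$. Write $I(u)=\sum_i\int u_i\,dm_i$. With
\[
\chi_i(v)=\one\{R_i(v+h)\notin K\},\qquad u_i=\gamma_i(1-\chi_i),
\]
we then have $T_Jf=I(u)+I(\gamma\chi)$. We treat the two terms in turn.

\smallskip
\emph{The main term.} Let $u_i^h(v)=u_i(v-h)\one\{v>h\}$. By \eqref{e:rank}
and the assumption on $K$, both $u_i$ and $u_i^h$ vanish beyond
$M_{i-1}^{(r)}$. They also have the same Lebesgue integral. So
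$\int(u_i-u_i^h)\,dm_i$ is zero when $X_i>M_{i-1}^{(r)}$. It has conditional
mean zero given the other lifetimes, and so by \eqref{e:flat} it is orthogonal
to $f$. Thus $E[fI(u)]=E[fI(u^h)]$.

For $v>h$ we have $u_i^h(v)=\gamma_i(v-h)\one\{R_i(v)\in K\}$. This is
predictable, so $I(u^h)$ lies in the range of $T_K$, and
\[
\|I(u^h)\|^2\le\sum_i\int_h^\infty E[\gamma_i(v-h)^2]\,e^{-v}\,dv
=e^{-h}\|T_Jf\|^2 .
\]
Consequently
\begin{equation}\label{e:mainterm}
E[fI(u)]\le e^{-h/2}\|T_Kf\|\,\|T_Jf\| .
\end{equation}

\smallskip
\emph{The remainder.} For $l\ge0$ let $\Lambda_l=(lh,(l+1)h]$ and
\[
S_l=\sum_i\int_{\Lambda_l}\gamma_i\chi_i\,dm_i,\qquad
\alpha_l^2=\sum_i\int_{\Lambda_l}E[\gamma_i(v)^2]\,e^{-v}\,dv .
\]
The variable $S_l$ is $\cV_{(l+2)h}$-measurable. Its $i$th summand has mean
zero given $\cV_{lh}$ and all lifetimes other than $X_i$, so
$E[S_l|\cV_{lh}]=0$. Hence the $S_l$ with $l$ even are orthogonal, as are
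those with $l$ odd, and
\begin{equation}\label{e:blocks}
\|I(\gamma\chi)\|^2\le2\sum_l\|S_l\|^2 .
\end{equation}
Fix $l$. Define adapted right-continuous increasing processes, starting from
zero, by
\[
dC_i(v)=\one_{\Lambda_l}(v)\,|\gamma_i(v)|\,
\bigl(d\one\{X_i\le v\}+\one\{v\le X_i\}\,dv\bigr),\qquad C=\sum_iC_i .
\]
Then
\[
S_l^2\le\Bigl(\sum_i\int\chi_i\,dC_i\Bigr)^2
\le2\sum_i\int C(v)\chi_i(v)\,dC_i(v).
\]
If $v$ is a fixed level or the stopping time $X_i$, the conditional law of
$R_i(v+h)-1$ given $\cV_v$ is $\operatorname{Bin}(R_i(v)-1,e^{-h})$. So
$E[\chi_i(v)|\cV_v]\le\theta$ on $\{\gamma_i(v)\neq0\}$. Applying this to the
continuous part of $C_i$ and to its jump, we obtain
\[
\|S_l\|^2\le2\theta\,E\int C\,dC\le2\theta\,E[C(\infty)^2].
\]
Now
\[
C(\infty)=\sum_i\int_{\Lambda_l}|\gamma_i|\,dm_i
+2\int_{\Lambda_l}\sum_i|\gamma_i(v)|\one\{v\le X_i\}\,dv .
\]
The first term has norm $\alpha_l$. Living individuals have distinct ranks, so
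the sum inside the last integral has at most $|J|$ nonzero terms. By the
Cauchy--Schwarz inequality, the second term has norm at most
$2\sqrt{h|J|}\,\alpha_l$. Since $\sum_l\alpha_l^2=\|T_Jf\|^2$, we conclude
from \eqref{e:blocks} that
\begin{equation}\label{e:rem}
\|I(\gamma\chi)\|\le2\sqrt\theta\,\bigl(1+2\sqrt{h|J|}\bigr)\|T_Jf\| .
\end{equation}

Finally $\|T_Jf\|^2=E[fI(u)]+E[fI(\gamma\chi)]$, so \eqref{e:mainterm} and
\eqref{e:rem} give \eqref{e:delay}.
\end{proof}

\subsection{The limiting bound}

\begin{Theorem}\label{thm:upper}
If $r\to\infty$ and $s/r\to\lambda\in(1,\infty)$, then
\[
\limsup\rho_M(r,s)\le\lambda^{-1/2}\kappa(\log\lambda).
\]
\end{Theorem}

\begin{proof}
Pass to a subsequence along which $\rho_M(r,s)$ tends to its limit superior
$\rho_*$. Choose horizons $n$ and unit vectors $f\in L_0^2(\cF_r)$,
$g\in L_0^2(\cG_s)$, all varying along the sequence, with $E[fg]\to\rho_*$.
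Let $\mu_r$ be the probability measure with mass $e_j(f)$ at $j/r$, $j\ge1$.
These measures are tight by Proposition \ref{prop:low}, so we may assume that
$\mu_r\Rightarrow\mu$, a probability measure on $[0,\infty)$.

We first determine the form of $\mu$ on $(1,\infty)$. Fix $h>0$, $1<a<b$ and
$0<\eta<a-1$, and apply Proposition \ref{prop:delay} with
\[
J=\{j:ae^h<j/r<be^h\},\qquad K=\{j:a-\eta\le j/r\le b+\eta\}.
\]
Here $|J|=O(r)$, while $\theta$ is exponentially small in $r$ by Hoeffding's
inequality. The last term in \eqref{e:delay} therefore tends to zero. Using
the portmanteau theorem and then letting $\eta\downarrow0$, we get
\[
\mu\bigl((ae^h,be^h)\bigr)\le e^{-h}\mu([a,b]).
\]
As $\mu$ has at most countably many atoms, it follows that
$\mu(e^hB)\le e^{-h}\mu(B)$ for all Borel sets $B\subset(1,\infty)$. Let $\nu$
be the image of $y\one\{y>1\}\mu(dy)$ under the logarithm. Then
$\nu(B+h)\le\nu(B)$ for all Borel $B\subset(0,\infty)$ and $h>0$. The finite
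monotone function $x\mapsto\nu((0,x])$ is thus midpoint concave, hence concave,
and it tends to $0$ as $x\downarrow0$. So $\nu$ has a nonincreasing density.
Equivalently,
\begin{equation}\label{e:shape}
\mu(dy)=c(y)\,y^{-2}\,dy\ \text{ on }(1,\infty),
\qquad\text{with }c\text{ nonincreasing}.
\end{equation}

Next put $L=\log\lambda$ and $\kappa=\kappa(L)$. Then
$L=\kappa-1/\kappa=2\sinh(\log\kappa)$, so $1<\kappa<\sqrt\lambda$. Let
$w(y)=\kappa$ for $y\le1$ and $w(y)=y$ for $y>1$. We have
$\sum_{j\le s}1/w(j/r)=r(1/\kappa+H)$. Hence \eqref{e:CS} and the
Cauchy--Schwarz inequality give
\[
(E[fg])^2\le\frac rs\Bigl(\frac1\kappa+H\Bigr)\int_{[0,s/r]}w\,d\mu_r
+\mu_r\bigl((s/r,\infty)\bigr).
\]
The factor before the integral tends to $(1/\kappa+L)/\lambda=\kappa/\lambda$.
The function $w$ is upper semicontinuous, and $\mu(\{\lambda\})=0$ by
\eqref{e:shape}. Therefore
\[
\rho_*^2-\frac{\kappa^2}\lambda\le\int\psi\,d\mu,\qquad\text{where}\quad
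\psi(y)=\begin{cases}
0,&0\le y\le1,\\
\kappa(y-\kappa)/\lambda,&1<y\le\lambda,\\
1-\kappa^2/\lambda,&y>\lambda .
\end{cases}
\]
The function $\psi$ is negative on $(1,\kappa)$ and positive on
$(\kappa,\infty)$. Since $c$ is nonincreasing,
$\psi(y)c(y)\le\psi(y)c(\kappa)$ for all $y>1$, and so
\[
\int\psi\,d\mu\le c(\kappa)\int_1^\infty\psi(y)\,\frac{dy}{y^2}
=c(\kappa)\,\frac{\kappa L+1-\kappa^2}\lambda=0 .\qedhere
\]
\end{proof}

\section{Continuous Time and the Lower Bound}\label{sec:cont}

Let $\Pi$ be an atomless measure of infinite mass on an interval $(x_-,x_+)$,
with $Q(x)=\Pi(x,x_+)<\infty$ for $x>x_-$. Take a Poisson random measure on
$(0,\infty)\times(x_-,x_+)$ with mean measure $dt\times\Pi$. As in \cite{BMR},
let $Y^{(r)}(t)$ be the $r$th largest second coordinate among its points up to
time $t$, and let $\bY^{(r)}=(Y^{(r)}(t),\,t>0)$. Define
\[
\rho_Y(r,s)=\rho\bigl((\bY^{(k)})_{k\le r},\,(\bY^{(k)})_{k\ge s}\bigr).
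\]

The map $Q$ is one-to-one off a $\Pi$-null set. Applying it to the second
coordinates produces a unit rate Poisson process $N$ on $(0,\infty)^2$, whose
coordinates we call time and height. We may therefore replace $\bY^{(r)}$ by
$Z_r=Q(\bY^{(r)})$, where $Z_r(t)$ is the $r$th smallest height up to time $t$.
For fixed $t$, the sequence $(tZ_k(t))_{k\ge1}$ is distributed as the sequence
$(\Gamma_k)_{k\ge1}$ of partial sums of iid standard exponential variables.
Write $N(t,x)=N((0,t]\times(0,x])$. If $(t,x)$ is a point of $N$, we call
$N(t,x)$ its rank.

\subsection{Comparison with discrete time}

\begin{Proposition}\label{prop:compare}
For continuous $F$ and $r<s$,
\[
\rho_Y(r,s)\le\rho_M(r,s),\qquad
\rho(\bY^{(r)},\bY^{(s)})\le\rho(\bM^{(r)},\bM^{(s)}).
\]
\end{Proposition}

\begin{proof}
This is an instance of the lower semicontinuity of maximal correlation; see
\cite{CC}. With exponential $X_i$, the inequality
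$m\exp(-M^{(k)}_{\lfloor mt\rfloor})\le x$ means, for $m>x$, that at least $k$
of the points $(i/m,\,me^{-X_i})$ lie in $(0,t]\times(0,x]$. By the Poisson
limit theorem the counts in such rectangles converge jointly to the variables
$N(t,x)$ as $m\to\infty$. So $m\exp(-M^{(k)}_{\lfloor mt\rfloor})$ converges to
$Z_k(t)$ in finite dimensional distributions, jointly in $k$ and $t$.
Covariances of bounded continuous functions of finitely many coordinates
therefore converge. Such functions are dense in each of the $L^2$ spaces
concerned, and both inequalities follow.
\end{proof}

\subsection{Two counting statistics}
The range of $Z_k$ consists of the heights of the points of rank at most $k$.
Ignatov's theorem, in the form of \cite[Proposition 2]{Gn}, says that the
heights of the points of rank $1,2,\dots$ form independent Poisson processes,
each with intensity $dx/x$. We also need the Mecke formula
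\cite[Theorem 4.1]{LP}: if $\epsilon_z$ is the unit mass at $z$, then
\[
E\sum_{z\in N}G(z,N)=\int E\,G(z,N+\epsilon_z)\,dz
\]
for nonnegative measurable $G$, and hence whenever the sum is absolutely
integrable.

\begin{Theorem}\label{thm:lower}
For all $r<s$,
\[
\rho(\bY^{(r)},\bY^{(s)})\ge\sqrt{r/s}\;\kappa(H).
\]
\end{Theorem}

\begin{proof}
Fix $\ell>0$ and let $b$ be the indicator function of $[e^{-\ell},1]$.
Consider two functionals of the path $Z_k$:
\begin{align*}
A_k&=\#\{\text{jumps of $Z_k$ during }[1,e^\ell]\}-\int_1^{e^\ell}Z_k(t)\,dt,\\
B_k&=\#\{\text{values of $Z_k$ in }[e^{-\ell},1]\}-k\ell .
\end{align*}
The first is the integral of the predictable function
$\one\{1\le t\le e^\ell,\ y<Z_k(t-)\}$ against $N(dt,dy)-dt\,dy$, and
$EZ_k(t)=k/t$. The isometry for such integrals and Ignatov's theorem show that
both functionals are centered, with
\begin{equation}\label{e:diag}
E[A_jA_k]=E[B_jB_k]=(j\wedge k)\,\ell .
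\end{equation}

For the mixed moments, the Mecke formula gives
\begin{equation}\label{e:mecke}
E[A_jB_k]=\int_1^{e^\ell}E\int_0^{Z_j(t)}
\bigl(B_k(N+\epsilon_{(t,y)})-B_k(N)\bigr)\,dy\,dt .
\end{equation}
An added point $(t,y)$ has rank at most $k$ exactly when $y<Z_k(t)$. It raises
by one the rank of every point that is both later and higher. Hence, writing
$\sum^*$ for a sum over the points $(t',x)$ of $N$ with rank $k$ and $t'>t$,
\[
B_k(N+\epsilon_{(t,y)})-B_k(N)
=b(y)\one\{y<Z_k(t)\}-\sum\nolimits^*b(x)\one\{x>y\}.
\]
Suppressing the argument $t$ of $Z_j$ and $Z_k$, the inner integral in
\eqref{e:mecke} is thus
\begin{equation}\label{e:inner}
\int_0^{Z_j\wedge Z_k}b(y)\,dy-\sum\nolimits^*b(x)\,(x\wedge Z_j).
\end{equation}
Given the points up to time $t$, the count $N(t',x)$ continues for $t'>t$ as a
Poisson process of rate $x$. Its expected sojourn in state $k-1$ is $1/x$ if
$x<Z_k$, and is zero otherwise. A second use of the Mecke formula therefore
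gives
\begin{align*}
E\sum\nolimits^*b(x)(x\wedge Z_j)
&=E\int_0^\infty b(x)(x\wedge Z_j)\int_t^\infty\one\{N(t',x)=k-1\}\,dt'\,dx\\
&=E\int_0^{Z_k}b(x)(x\wedge Z_j)\,\frac{dx}x .
\end{align*}
If $j\ge k$, the expectations of the two terms in \eqref{e:inner} cancel, so
\begin{equation}\label{e:zero}
E[A_jB_k]=0\qquad(j\ge k).
\end{equation}
If $j=r$ and $k=s$, the part of the last integral over $(Z_r,Z_s)$ remains.
Substituting $t=e^{u\ell}$ and $x=z/t$, we find
\begin{align*}
-\frac1\ell E[A_rB_s]
&=\frac1\ell\int_1^{e^\ell}E\Bigl[Z_r(t)\int_{Z_r(t)}^{Z_s(t)}b(x)\,
\frac{dx}x\Bigr]dt\\
&=\int_0^1E\Bigl[\Gamma_r\int_{\Gamma_r}^{\Gamma_s}b(ze^{-u\ell})\,
\frac{dz}z\Bigr]du .
\end{align*}
For $0<u<1$ and $z>0$ we have $b(ze^{-u\ell})\to1$ as $\ell\to\infty$. By
dominated convergence and size biasing of $\Gamma_r$,
\begin{equation}\label{e:cross}
-\frac1\ell E[A_rB_s]\to E\Bigl[\Gamma_r\log\frac{\Gamma_s}{\Gamma_r}\Bigr]
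=r\,E\log\frac{\Gamma_{s+1}}{\Gamma_{r+1}}=rH,
\end{equation}
where the last step uses $E\log(\Gamma_{j+1}/\Gamma_j)=1/j$.

By \eqref{e:diag} and \eqref{e:zero}, the vector $(A_k,-B_k)/\sqrt{k\ell}$ has
identity covariance matrix. By \eqref{e:diag}, \eqref{e:zero} and
\eqref{e:cross}, the cross covariance matrix of the vectors with $k=r$ and
$k=s$ tends, as $\ell\to\infty$, to
\begin{equation}\label{e:matrix}
\sqrt{\frac rs}\begin{pmatrix}1&H\\0&1\end{pmatrix}.
\end{equation}
Linear combinations of the coordinates show that $\rho(\bY^{(r)},\bY^{(s)})$
is at least the largest singular value of \eqref{e:matrix}. That value is
$\sqrt{r/s}\,\kappa(H)$.
\end{proof}

\subsection{The rate of forgetting}
The upper and lower bounds can now be put together. Recall $\kappa$ and $H$
from \eqref{e:kappa}.

\begin{Theorem}\label{thm:main}
Suppose $F$ is continuous and $\Pi$ is an atomless measure as above. Let
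$\rho(r,s)$ stand for any one of
\[
\rho(\bM^{(r)},\bM^{(s)}),\qquad\rho_M(r,s),\qquad
\rho(\bY^{(r)},\bY^{(s)}),\qquad\rho_Y(r,s).
\]
Then for all $1\le r<s$,
\begin{equation}\label{e:bounds}
\sqrt{\frac rs}\;\kappa(H)\le\rho(r,s)\le
\sqrt{\frac rs}\,\Bigl(H+1+\frac1{2r}\Bigr),
\end{equation}
and
\begin{equation}\label{e:uniform}
\lim_{s\to\infty}\ \max_{1\le r<s}\,
\biggl|\frac{\rho(r,s)}{\sqrt{r/s}\;\kappa(\log(s/r))}-1\biggr|=0 .
\end{equation}
\end{Theorem}

\begin{proof}
By Proposition \ref{prop:compare}, all four quantities lie between
$\rho(\bY^{(r)},\bY^{(s)})$ and $\rho_M(r,s)$. So \eqref{e:bounds} follows
from Theorem \ref{thm:lower} and Corollary \ref{cor:upper}.

For \eqref{e:uniform} it is enough to consider sequences with $s\to\infty$ and
$s/r\to\lambda\in[1,\infty]$. If $\lambda=1$, use $\sqrt{r/s}\le\rho(r,s)\le1$.
If $1<\lambda<\infty$, then $H\to\log\lambda$, and Theorem \ref{thm:upper}
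matches the lower bound in \eqref{e:bounds}. If $\lambda=\infty$, then
\eqref{e:bounds} suffices, because $|H-\log(s/r)|\le1$ and
$x\le\kappa(x)\le x+1$ for $x\ge0$.
\end{proof}

Since the upper bound covers every square integrable functional, it gives a
strong law that needs no regularity of the functionals.

\begin{Corollary}\label{cor:as}
Let $F$ be any cdf, and let $\varphi_1,\varphi_2,\dots$ be uniformly bounded
measurable real functionals. Then, as $m\to\infty$,
\[
\frac1{\log m}\sum_{r=1}^m\frac1r
\bigl(\varphi_r(\bM^{(r)})-E\varphi_r(\bM^{(r)})\bigr)\to0\qquad\text{a.s.}
\]
The same holds for $\bY^{(r)}$ when $\Pi$ is atomless.
\end{Corollary}

\begin{proof}
We use the standard subsequence argument; compare \cite{BC}. Corollary
\ref{cor:upper} holds for any $F$. Together with Proposition
\ref{prop:compare}, it bounds the covariance of the functionals of ranks
$r\le s$ by a constant times $(r/s)^{1/4}$ in either model. The displayed
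average therefore has variance $O(1/\log m)$. By the Borel--Cantelli lemma it
tends to zero almost surely along $m_k=\lceil e^{k^2}\rceil$. The terms with
$m_k<r\le m_{k+1}$ have absolute sum $O(k)=o(\log m_k)$, which deals with the
remaining $m$.
\end{proof}

Applied to a countable convergence determining class, the corollary turns any
weak limit theorem for the normalized paths in a Polish space, such as
\cite[Proposition 3.4]{BMR}, into an almost sure limit theorem with
logarithmic averaging over the rank. For averaging over the sample size with
the rank held fixed, see \cite{PLN}.

\section{Closing Remarks}\label{sec:last}

The logarithm in \eqref{e:main} comes from the off-diagonal entry of
\eqref{e:matrix}. In terms of $L=\log(s/r)$, the limiting correlation is the
spectral norm of the exponential of a Jordan block:
\[
e^{-L/2}\kappa(L)
=\biggl\|\exp\biggl(L\begin{pmatrix}-1/2&1\\0&-1/2\end{pmatrix}\biggr)\biggr\| .
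\]
It equals $1-L^3/48+O(L^5)$ for small $L$. Such matrix norms, with their cubic
initial decay, are known to give the exact $L^2$ decay of hypocoercive
Ornstein--Uhlenbeck semigroups \cite{ASS,GM}.

Several questions are left open. Theorem \ref{thm:main} does not give the
order of $1-\rho(r,s)$ when $s-r=o(r)$, and the expansion above suggests asking
whether $1-\rho(r,r+1)$ is of order $r^{-3}$. We do not know the exact maximal
correlation for any fixed pair of ranks, even $r=1$, $s=2$. Nor do we know
whether the inequalities of Proposition \ref{prop:compare} are equalities, or
whether the right side of \eqref{e:main} is an upper bound for all $r<s$.

\begin{thebibliography}{99}

\bibitem{ASS}
A.~Arnold, C.~Schmeiser, and B.~Signorello.
Propagator norm and sharp decay estimates for Fokker--Planck equations with
linear drift. arXiv:2003.01405, 2020.

\bibitem{BC}
I.~Berkes and E.~Cs\'aki.
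A universal result in almost sure central limit theory.
{\em Stochastic Process. Appl.}, 94:105--134, 2001.

\bibitem{Br}
P.~Br\'emaud.
{\em Point Processes and Queues: Martingale Dynamics}.
Springer, New York, 1981.

\bibitem{BMR}
B.~Buchmann, R.~Maller, and S.~I. Resnick.
Processes of $r$th largest. arXiv:1607.08674, 2016.

\bibitem{CC}
Y.~Chang and Q.~Chen.
On the maximal correlation of some stochastic processes.
arXiv:2411.17109, 2024.

\bibitem{DKS}
A.~Dembo, A.~Kagan, and L.~A. Shepp.
Remarks on the maximum correlation coefficient.
{\em Bernoulli}, 7:343--350, 2001.

\bibitem{EJ}
B.~Efron and I.~M. Johnstone.
Fisher's information in terms of the hazard rate.
{\em Ann. Statist.}, 18:38--62, 1990.

\bibitem{ETV}
R.~Engelen, P.~Tommassen, and W.~Vervaat.
Ignatov's theorem: a new and short proof.
{\em J. Appl. Probab.}, 25A:229--236, 1988.

\bibitem{GM}
S.~Gadat and L.~Miclo.
Spectral decompositions and $L^2$-operator norms of toy hypocoercive
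semi-groups. {\em Kinet. Relat. Models}, 6:317--372, 2013.

\bibitem{Gn}
A.~V. Gnedin.
Corners and records of the Poisson process in quadrant.
arXiv:0709.1285, 2007.

\bibitem{Ig}
Z.~Ignatov.
Ein von der Variationsreihe erzeugter Poissonscher Punktproze\ss.
{\em Annuaire Univ. Sofia Fac. Math. M\'ec.}, 71(2):79--94, 1976/77.

\bibitem{LP}
G.~Last and M.~Penrose.
{\em Lectures on the Poisson Process}.
Cambridge University Press, Cambridge, 2017.

\bibitem{PX}
N.~Papadatos and T.~Xifara.
A simple method for obtaining the maximal correlation coefficient and related
characterizations. {\em J. Multivariate Anal.}, 118:102--114, 2013.

\bibitem{PLN}
Z.~Peng, J.~Li, and S.~Nadarajah.
Almost sure convergence of extreme order statistics.
{\em Electron. J. Stat.}, 3:546--556, 2009.

\bibitem{SM}
G.~J. Sz\'ekely and T.~F. M\'ori.
An extremal property of rectangular distributions.
{\em Statist. Probab. Lett.}, 3:107--109, 1985.

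\bibitem{Te}
G.~R. Terrell.
A characterization of rectangular distributions.
{\em Ann. Probab.}, 11:823--826, 1983.

\end{thebibliography}
\end{document}
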